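# Adaptive Accelerated Variance Reduction Can Fail Under Every Permutation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the adaptive variance reduced methods AdaVRAG and AdaVRAE of Liu, Nguyen, Ene and Nguyen for minimizing an average of $n$ convex $\beta$-smooth functions over a domain of diameter $D$. These methods were analyzed with independent samples, but they are implemented with one permutation of the data per epoch. We show that their guarantees do not extend to permutations when $\beta$ exceeds the initial step parameter $\gamma$ by a polynomial in $n$. For AdaVRAG with its multiplicative step rule and $\beta\ge(50n)^2\gamma$, the worst-case error after $S=\Omega(\log\log n)$ epochs is

$$\Theta\left(\beta D^2\min\left\{\frac1S,\ \frac{n\log(\beta/\gamma)}{S^2}\right\}\right),$$

however the permutations are chosen. At high accuracy the method therefore needs $n$ times as many gradients as its guarantee for independent samples allows, and it is slower than full-batch accelerated gradient descent. For AdaVRAE and $\beta\ge10^5n^3\gamma$, we give an instance on a Euclidean ball where every order produces an output with error $\Omega(\beta D^2/S^2)$. For large $n$ and small $\epsilon$, even its best iterate needs $\Omega(n^{3/4}\sqrt{\beta D^2/\epsilon})$ gradients under random reshuffling.

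## 1 Introduction

We consider the finite-sum problem

$$\min_{x\in\mathcal X}\ F(x)=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^nf_i,$$

with convex $\beta$-smooth components $f_i$, a convex regularizer $h$, and a compact convex domain of diameter at most $D$.

Accelerated variance reduced (VR) methods reach error $\epsilon$ with $\mathcal O(n\log\log n+\sqrt{n\beta D^2/\epsilon})$ component gradients [2], close to the lower bound of [3]. Liu, Nguyen, Ene and Nguyen [1] showed that this does not require knowing $\beta$. Their method AdaVRAE attains the same bound, and their method AdaVRAG loses only a logarithmic factor.

The proofs in [1] draw a fresh uniform index in every iteration. The experiments instead run through a random permutation in every epoch, and [1] presents compatibility with permutations as an advantage of its epoch length $n$. For stochastic gradient descent (SGD) with step sizes limited by the inverse smoothness, this substitution does no harm [4, 5]. It is natural to ask whether the guarantees of the adaptive methods extend in the same way.

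**Our contributions:** We show that they do not, provided that $\beta/\gamma$ is polynomially large in $n$. Here $\gamma$ is the initial value of the adaptive step parameter, which [1] allows to be any small constant. Table 1 lists the results and their conditions.

For AdaVRAG with the multiplicative rule (Option I), we determine the worst-case rate up to constant factors. The lower bound holds on one instance for all orders at once, and the upper bound also holds for all orders. In the worst case over instances, random reshuffling and the best order are thus as slow as an adversarial order. For about $n\log(\beta/\gamma)$ epochs the rate is that of unaccelerated gradient descent.

For AdaVRAE, we show that the output can lose the entire benefit of variance reduction. We also show that one bad epoch can permanently damage the cumulative step size, so that returning the best iterate does not restore the rate.

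**Table 1:** Worst-case error after $S\ge2\lceil\log_2\log_24n\rceil$ epochs of $\Theta(n)$ gradients each, in units of $\beta D^2$. Here $n\ge64$, $\eta=D$ and $\Lambda=\ln(\beta/\gamma)\geq 1$.

| Algorithm | Sampling | Error | Condition |
|---|---|---|---|
| Gradient descent | full batch | $\mathcal O(1/S)$ | known $\beta$ |
| Accelerated gradient descent | full batch | $\mathcal O(1/S^2)$ | known $\beta$ |
| AdaVRAG, Option I [1] | independent | $\mathcal O(\Lambda/(nS^2))$ | |
| AdaVRAG, Option I **(this paper)** | every order | $\Theta(\min\{1/S,\ n\Lambda/S^2\})$ | $\beta\ge(50n)^2\gamma$ |
| AdaVRAE [1] | independent | $\mathcal O(1/(nS^2))$ | |
| AdaVRAE **(this paper)** | every order | $\Omega(1/S^2)$ | $\beta\ge10^5n^3\gamma$ |
| AdaVRAE, best iterate **(this paper)** | reshuffling | $\Omega(1/(\sqrt nS^2))$ | also $n$ large, $S^2\ge\sqrt n\beta/\gamma$ |

### 1.1 Related work

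**Sampling without replacement:** Lower bounds for shuffled SGD on smooth problems [6, 7] limit how much shuffling can help, and De Sa [8] gives quadratic examples where it hurts. Positive results for VR without replacement include [9, 10], whose step sizes depend on the smoothness. The analyses of the adaptive VR methods in [1, 11, 12] use independent samples. We know of no earlier polynomial separation between the two sampling schemes for an adaptive VR method on smooth convex sums.

**Iterates that remember the sample:** The closest work is that of Koren, Livni, Mansour and Sherman [13]. They make without-replacement SGD underfit a *nonsmooth* convex loss by storing past examples in the iterate and then steering it to a region that only past examples penalize. We use this idea. Nearly orthogonal codes for such constructions come from Feldman [14], and low-dimensional versions for SGD appear in [15, 16]. Smoothing a maximum of affine functions is also standard [17].

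Our setting adds two difficulties. A VR method computes a full gradient in every epoch, so it soon discovers the penalty, and an adaptive method reacts by shrinking its steps. Our main construction repeats the deception in every epoch after the initial phase, while moving the iterate too slowly for the step rule to stop it.

### 1.2 Notation and problem setup

Norms are Euclidean, $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$. We write $x^*$ for a minimizer and $F^*=F(x^*)$.

An *instance* consists of convex $\beta$-smooth functions $f_i:\mathbb R^d\to\mathbb R$, a closed convex $h:\mathcal X\to\mathbb R$, a compact convex $\mathcal X$ of diameter at most $D$, and a point $u^{(0)}\in\mathcal X$ with $F(u^{(0)})-F^*\le\beta D^2$. An *order* assigns a permutation $(i_1,\dots,i_n)$ of $[n]$ to each epoch. *Random reshuffling* draws these permutations independently and uniformly.

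Throughout, $n\ge64$, $m=\lceil n/2\rceil$ and $s_0=\lceil\log_2\log_24n\rceil$. Asymptotic notation hides only absolute constants.

## 2 The algorithms and their convergence without replacement

We recall the two algorithms with the parameters prescribed in [1]. Within epoch $s$ we write $a=a_s$, $q=q_s$ and $u=u^{(s-1)}$. The points $u^{(s)}$ are the *checkpoints*, and both methods return $u^{(S)}$.

**Algorithm 1 (AdaVRAG).** Let $c=(3+\sqrt{33})/4$, and set

$$a_s=1-(4n)^{-2^{-s}},\quad q_s=\frac1{a_s(1-a_s)}\quad(s\le s_0),\qquad a_s=\frac c{s-s_0+2c},\quad q_s=\frac{8a_s(2-a_s)}{3(1-a_s)}\quad(s>s_0).$$

Start with $x_0=u^{(0)}$ and $\gamma_0=\gamma$. In each epoch, write $\bar x_t=(1-a)u+ax_t$ and compute, for $t=1,\dots,n$,

$$g_t=\nabla f_{i_t}(\bar x_{t-1})-\nabla f_{i_t}(u)+\nabla f(u),$$

$$x_t=\arg\min_{x\in\mathcal X}\Big\{\langle g_t,x\rangle+h(x)+\frac{\gamma_{t-1}q}2\|x-x_{t-1}\|^2\Big\},$$

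$$\gamma_t=\gamma_{t-1}\sqrt{1+\|x_t-x_{t-1}\|^2/\eta^2}\ \ \text{(Option I)},\qquad\gamma_t=\gamma_{t-1}+\|x_t-x_{t-1}\|^2/\eta^2\ \ \text{(Option II)}.$$

Set $u^{(s)}=\frac1n\sum_{t=1}^n\bar x_t$ and carry $x_n,\gamma_n$ into the next epoch.

**Algorithm 2 (AdaVRAE, for $h=0$).** Set $a_s=(4n)^{-2^{-s}}$ for $s\le s_0$ and $a_s=(2(s-s_0)+1)/6$ for $s>s_0$. Start with $z_0=u^{(0)}$, $g_0=\nabla f(u^{(0)})$, $\gamma_0=\gamma$ and $A^{(0)}=5/4$. In epoch $s$, let $A_t=A^{(s-1)}-na^2+t(a+a^2)$ and $\bar x_0=u$. With $\Pi$ the projection onto $\mathcal X$, compute for $t=1,\dots,n$

$$x_t=\Pi\Big(z_{t-1}-\frac{ag_{t-1}}{\gamma_{t-1}}\Big),\qquad\bar x_t=\frac{A_{t-1}\bar x_{t-1}+ax_t+a^2u}{A_t},$$

$$g_t=\nabla f_{i_t}(\bar x_t)-\nabla f_{i_t}(u)+\nabla f(u)\quad(t<n),\qquad g_n=\nabla f(\bar x_n),$$

$$\gamma_t^2=\gamma_{t-1}^2+\frac{a^2\|g_t-g_{t-1}\|^2}{\eta^2},\qquad z_t=\Pi\Big(\frac{\gamma_{t-1}z_{t-1}+(\gamma_t-\gamma_{t-1})x_t-ag_t}{\gamma_t}\Big).$$

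Set $u^{(s)}=\bar x_n$ and $A^{(s)}=A_n$, and carry $z_n,g_n,\gamma_n$ into the next epoch.

Our first theorem covers both step rules of AdaVRAG, including the value $\eta=D/2$ used in the experiments of [1]. We prove it in Section A.

**Theorem 2.1 (Lower bound for AdaVRAG).** *Let $\eta\ge D/2$ and $S>s_0$. Define*

$$B=2\ln\frac\beta{50n\gamma}\quad\text{for Option I},\qquad B=\frac\beta{50n}-\gamma\quad\text{for Option II},$$

*and suppose $B\ge2$. There is an instance with $h=0$ and $d=\mathcal O(n^2S^8)$, whose domain is a product of simplices, such that for every order*

$$F(u^{(s)})-F^*\ge\begin{cases}\dfrac{\beta D^2}{16n}&0\le s\le s_0,\\[2mm] c_0\dfrac{\beta D^2}{s-s_0}\min\Big\{1,\dfrac{nB}S\Big\}&s_0<s\le S,\end{cases}$$

*where $c_0>0$ is an absolute constant.*

Projection onto this domain is a convex quadratic program of polynomial size. The next theorem, proved in Section B, gives the converse.

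**Theorem 2.2 (Upper bound for AdaVRAG).** *Let $\eta=D$ and $S>s_0$. For every instance and every order,*

$$F(u^{(S)})-F^*\le\frac{18D^2V}{n(S-s_0)^2},\qquad V=\begin{cases}\beta+\gamma+\beta\min\{nS,\ 4n^2\ln^+(3n^2\beta/\gamma)\}&\text{Option I},\\ \beta+\gamma+2+\beta nS&\text{Option II}.\end{cases}$$

**Corollary 2.3 (Exact rate of AdaVRAG).** *Use Option I with $\eta=D$ and $\beta\ge(50n)^2\gamma$, and let $\Lambda=\ln(\beta/\gamma)$. Fix any rule for choosing the order, which may be random and may depend on the instance. For $S\ge2s_0$, the worst-case error of $u^{(S)}$ is $\Theta(\beta D^2\min\{1/S,n\Lambda/S^2\})$. If $\kappa=\beta D^2/\epsilon>16n$, the worst-case number of gradient evaluations until some checkpoint is $\epsilon$-suboptimal is*

$$\Theta\big(\min\{n\kappa,\ n^{3/2}\sqrt{\Lambda\kappa}\}\big).$$

For AdaVRAE we obtain the following, proved in Section C.

**Theorem 2.4 (Lower bounds for AdaVRAE).** *Let $D/2\le\eta\le D$, $\beta\ge10^5n^3\gamma$ and $S>s_0$. Each statement below holds for some instance with $h=0$ on a Euclidean ball of dimension $\mathcal O(n)$.*

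*(a) For every order, $F(u^{(S)})-F^*=\Omega(\beta D^2/(S-s_0)^2)$.*

*(b) Suppose also that $n$ exceeds an absolute constant and $S^2\ge\sqrt n\beta/\gamma$. Under random reshuffling, with probability $1-e^{-\Omega(n)}$, every convex combination $x$ of the points computed in the first $S$ epochs satisfies $F(x)-F^*=\Omega(\beta D^2/(\sqrt nS^2))$.*

**Comparison to independent sampling:** In the setting of Corollary 2.3, independent samples give complexity $\mathcal O(n\log\log n+\sqrt{n\Lambda\kappa})$ [1, Theorem 2.2]. For large $\kappa$, permutations multiply this by $\Theta(n)$. For AdaVRAE, the term $\sqrt{n\kappa}$ becomes $\Omega(n\sqrt\kappa)$ for the output and $\Omega(n^{3/4}\sqrt\kappa)$ for the best iterate.

**Scope:** These results concern two algorithms, and are not oracle lower bounds for all shuffling methods. They do not contradict the theorems of [1], which assume independent samples, and they do not cover the variants that know $\beta$. For Option II with $\eta=D$, our bounds match when $2s_0\le S\le nB$. We do not claim tightness outside that range, or for AdaVRAE.

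### 2.1 Analysis outline

Assign nearly orthogonal vectors $v_U$ to the subsets $U\subseteq[n]$, and let $f_i$ penalize the direction $v_U$ exactly when $i\in U$. In the first half of an epoch, the iterate records the set $U$ of indices used. In the second half, it moves along $v_U$. Half of the components penalize this move, but a permutation never consults them again in that epoch.

For AdaVRAG, the domain turns the move into a trip out and back, made of $\Theta(n)$ steps of length about $D/n$. The step rule sees only squared step lengths, which sum to about $D^2/n$. So about $nB$ trips are possible before the step size adapts. After $S$ epochs, the checkpoint carries $\Theta(S)$ orthogonal errors of size about $D/S$, for a total cost of $\beta D^2/S$. The full gradient detects these errors, but it pushes against the boundary of the domain and cannot move the iterate.

The upper bound shows that such trips are the only obstruction. The extra error of an epoch is controlled by the squared diameter of its trajectory.

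For AdaVRAE we use a single large move. In the following epoch the penalty makes consecutive gradient estimates differ by $\Omega(\beta D)$, which raises $\gamma_t$ permanently to $\Omega(\sqrt n\beta)$.

## References

[1] Z. Liu, T. D. Nguyen, A. Ene, H. L. Nguyen. Adaptive accelerated (extra-)gradient methods with variance reduction. arXiv:2201.12302, 2022.

[2] C. Song, Y. Jiang, Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. NeurIPS, 2020.

[3] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[4] D. Nagaraj, P. Jain, P. Netrapalli. SGD without replacement: sharper rates for general smooth convex functions. ICML, 2019.

[5] Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.

[6] I. Safran, O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. arXiv:2106.06880, 2021.

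[7] J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. arXiv:2303.07160, 2023.

[8] C. De Sa. Random reshuffling is not always better. NeurIPS, 2020.

[9] O. Shamir. Without-replacement sampling for stochastic gradient methods. arXiv:1603.00570, 2016.

[10] G. Malinovsky, A. Sailanbayev, P. Richtárik. Random reshuffling with variance reduction: new analysis and better rates. UAI, 2023.

[11] B. Dubois-Taine, S. Vaswani, R. Babanezhad, M. Schmidt, S. Lacoste-Julien. SVRG meets AdaGrad: painless variance reduction. arXiv:2102.09645, 2021.

[12] A. Rodomanov, X. Jiang, S. Stich. Universality of AdaGrad stepsizes for stochastic optimization: inexact oracle, acceleration and variance reduction. NeurIPS, 2024.

[13] T. Koren, R. Livni, Y. Mansour, U. Sherman. Benign underfitting of stochastic gradient descent. arXiv:2202.13361, 2022.

[14] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

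[15] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. ALT, 2025.

[16] S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

[17] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. Journal of Complexity, 2015.

## A Lower bound for Algorithm 1

In this section we prove Theorem 2.1. We begin with three tools, which Section C also uses.

**Lemma A.1 (Codes).** *For $0<\delta\le1/2$ there are $N,Q$ with $NQ=\mathcal O(n/\delta^2)$ and words $\pi_U\in[Q]^N$, $U\subseteq[n]$, such that the nonnegative unit vectors $v_U=N^{-1/2}\sum_{j\in[N]}e_{j,\pi_U(j)}\in\mathbb R^{N\times Q}$ satisfy $\langle v_U,v_{U'}\rangle\le\delta$ for $U\ne U'$.*

*Proof.* Take $Q=\lceil2e/\delta\rceil$, $N=\lceil2n/\delta\rceil$ and independent uniform words. By the Chernoff bound, two words agree in at least $\delta N$ positions with probability at most $(e/(\delta Q))^{\delta N}\le4^{-n}$. There are fewer than $4^n$ pairs. ∎

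**Lemma A.2 (Penalty).** *For $\theta>0$, let $\mathcal K_i=\{y:\langle v_U,y\rangle\le\theta\text{ for all }U\ni i\}$ and $P_i(y)=\frac12\operatorname{dist}(y,\mathcal K_i)^2$. Then $P_i$ is convex and $1$-smooth, and for $0\le\alpha\le\theta/\delta$,*

$$P_i(\alpha v_U)=\tfrac12\mathbf 1_{i\in U}\big((\alpha-\theta)^+\big)^2,\qquad\nabla P_i(\alpha v_U)=\mathbf 1_{i\in U}(\alpha-\theta)^+v_U.$$

*Proof.* Convexity and smoothness hold for half the squared distance to any closed convex set. If $i\notin U$ or $\alpha\le\theta$, then $\alpha v_U\in\mathcal K_i$. Otherwise its projection onto the halfspace $\langle v_U,y\rangle\le\theta$ is $\theta v_U$, which lies in $\mathcal K_i$. ∎

**Lemma A.3 (Smoothing).** *For a convex $\Phi:\mathbb R^d\to[0,\infty)$, the Moreau envelope $M_L[\Phi](x)=\min_z\{\Phi(z)+\frac L2\|x-z\|^2\}$ is convex and $L$-smooth, and lies between $0$ and $\Phi$. If $g\in\partial\Phi(x-g/L)$, its gradient at $x$ is $g$. In particular, its gradient vanishes wherever $\Phi$ does.*

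*Proof.* The first claims are standard. The gradient is $L(x-z)$ for the minimizer $z$, which is characterized by $L(x-z)\in\partial\Phi(z)$. ∎

### A.1 Parameter bounds and the instance

**Lemma A.4.** *The parameters of Algorithm 1 satisfy the following.*

1. *$q_s\le24\sqrt n\,a_s$ for $s\le s_0$, and $q_s\le7.2a_s$ for $s>s_0$.*
2. *$a_s\le4a_{s+1}$ for all $s$, and $a_s\le0.35$ for $s\ge s_0+2$.*
3. *For $s_0<s'\le s$, we have $a_{s'}\prod_{l=s'+1}^s(1-a_l)\ge0.4(s'-s_0)^2/(s-s_0)^3$.*

*Proof.* For $s\le s_0$ we have $1/(2\sqrt n)\le1-a_s\le2^{-1/2}$. Afterwards $a_s$ decreases, with $0.4<a_{s_0+1}<0.41$, $a_{s_0+2}<0.35$ and $a_s/a_{s+1}<1.2$. This gives the first two claims.

For the third, put $j=s'-s_0$ and $r=s-s_0$. Then $a_{s'}\ge0.4/j$. Since $c<3$, the product is at least $\prod_{l=j+1}^r\frac{l+c}{l+c+3}$, which telescopes to at least $(j/r)^3$. ∎

Set

$$R=\frac D2,\qquad\tau^2=R^2\min\Big\{\frac{16}{n^2},\frac B{6nS}\Big\}.$$

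Number the iterations $k=1,\dots,nS$ across epochs. If iteration $k$ is step $t$ of epoch $s$, let $s(k)=s$ and define

$$T_k(U,i)=\begin{cases}U\cup\{i\}&s>s_0,\ t\le m,\\ U&s>s_0,\ m<t<n,\\ \emptyset&\text{otherwise},\end{cases}\qquad\rho_k=\begin{cases}\tau\min\{t-m,n-t\}&s>s_0,\ t>m,\\0&\text{otherwise}.\end{cases}$$

Also put $s(0)=0$ and $\rho_0=R$. For $k\ge1$ we have $\rho_k\le n\tau/4\le R$. The average of $\rho_k$ over an epoch $s>s_0$ is

$$\bar\rho=\frac\tau n\Big\lfloor\frac{(n-m)^2}4\Big\rfloor\ge\frac{n\tau}{17}.$$

Apply Lemmas A.1 and A.2 with $\theta=\bar\rho/(10S^3)$ and $\delta=\theta/R$. A point $x$ consists of blocks $w_0,\dots,w_{nS}$ and $y_0,\dots,y_S$, each in $\mathbb R^{N\times Q}$. Since $\bar\rho/R=\Omega(S^{-1/2})$, we have $\delta^{-2}=\mathcal O(S^7)$ and $d=\mathcal O(n^2S^8)$.

**The domain.** For $v\in\mathbb R^{N\times Q}$, let $X_k(v)$ be the point with $w_k=\tau v$, $y_{s(k)}=\rho_kv$ and all other blocks zero. For $j\in[N]$, let $\Sigma_j$ be the simplex with vertices $0$ and $X_k(e_{j,b}/\sqrt N)$, for $0\le k\le nS$ and $b\in[Q]$. These simplices lie in mutually orthogonal subspaces. Let

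$$\mathcal X=\Sigma_1+\dots+\Sigma_N,\qquad u^{(0)}=X_0(v_\emptyset).$$

Every $X_k(v_U)$ lies in $\mathcal X$. All points of $\mathcal X$ are nonnegative and have squared norm at most $2R^2$, so the diameter is at most $D$.

**The functions.** For $1\le k\le nS$, let $G_k=\beta a_{s(k)}\tau/8$ and

$$\Phi_{k,i}(x)=G_k\Big(\max_{U\subseteq[n]}\big\{\langle v_U,w_{k-1}\rangle-\langle v_{T_k(U,i)},w_k\rangle\big\}-\frac{a_{s(k)}\tau}2\Big)^+.$$

Define

$$f_i(x)=\sum_{k=1}^{nS}M_{\beta/2}[\Phi_{k,i}](x)+\beta R\langle v_\emptyset,y_0\rangle+\beta\sum_{s=1}^SP_i(y_s).$$

The envelopes with even $k$ act on disjoint blocks, as do those with odd $k$, so their sum is $\beta$-smooth. The other terms act on separate blocks. Hence $f_i$ is convex and $\beta$-smooth.

Each $f_i$ is nonnegative on $\mathcal X$ and vanishes at $0$, so $F^*=0$. Also $F(u^{(0)})\le\beta R^2+G_1\tau\le\beta D^2$.

### A.2 Single iteration analysis

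Fix an order, and write $i_k$ for the index used in iteration $k$. Let $U_0=\emptyset$ and $U_k=T_k(U_{k-1},i_k)$. We prove by induction that

$$x_k=X_k(v_{U_k})\qquad(0\le k\le nS).\tag{1}$$

Assume (1) for all earlier iterations, and let $s=s(k)$. The checkpoints satisfy $u^{(l)}=(1-a_l)u^{(l-1)}+\frac{a_l}n\sum_{k':s(k')=l}x_{k'}$.

Let $W_{s'}$ be the set of the first $m$ indices of epoch $s'$. For completed epochs $s_0<s'\le l$, block $y_{s'}$ of $u^{(l)}$ therefore equals $\alpha_{s',l}v_{W_{s'}}$, where by Lemma A.4

$$\alpha_{s',l}=\bar\rho\,a_{s'}\prod_{j=s'+1}^l(1-a_j)\ge0.4\bar\rho\,\frac{(s'-s_0)^2}{(l-s_0)^3}\ge4\theta.\tag{2}$$

**Lemma A.5.** *The estimate $g_k$ equals $G_kv_{U_{k-1}}$ in block $w_{k-1}$, equals $-G_kv_{U_k}$ in block $w_k$, and vanishes in the other $w$-blocks. It equals $\beta Rv_\emptyset$ in block $y_0$. It is nonnegative in the blocks $y_{s'}$ with $1\le s'<s$, and zero in those with $s'\ge s$.*

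*Proof.* The query point is $\bar x=(1-a)u+ax_{k-1}$.

*The current envelope.* At $\bar x$ we have $w_k=0$ and $w_{k-1}=\lambda v_{U_{k-1}}$ with $\lambda\ge a\tau$. Let $g$ be the claimed $w$-part of $g_k$, and note that $2G_k/\beta=a\tau/4$. At $\bar x-2g/\beta$, the piece of $\Phi_{k,i_k}/G_k$ indexed by $U_{k-1}$ has value $\lambda-a\tau\ge0$. Every other piece has value at most $\delta\lambda-a\tau/2\le(\lambda-a\tau)/2$. By Lemma A.3, this envelope has gradient $g$ at $\bar x$.

*The other envelopes.* On $\mathcal X$, the function $\Phi_{j+1,i}$ vanishes when $\|w_j\|\le a_{s(j+1)}\tau/2$. For $1\le j\ne k-1$, the weight of $x_j$ in $\bar x$ is at most $a_{s(j)}/n\le a_{s(j+1)}/2$. For $k>1$, the weight of $x_0$ is at most $1-a_1\le a_1/2$. So all other envelopes have zero gradient at $\bar x$.

For $s\ge2$, the same bounds show that every envelope has zero gradient at $u$. For $s=1$, the gradient $\nabla f_i(u)$ does not depend on $i$, because $T_1\equiv\emptyset$. In both cases $\nabla f(u)-\nabla f_{i_k}(u)$ vanishes in the $w$-blocks.

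*The current penalty.* Block $y_s$ is zero at $u$. At $\bar x$ it is nonzero only after step $m$ of an epoch $s>s_0$. It is then a multiple of $v_{W_s}$ with coefficient in $[0,R]$, and $R=\theta/\delta$. **Since the indices form a permutation, $i_k\notin W_s$.** Lemma A.2 gives a zero gradient. Later blocks, and blocks $y_1,\dots,y_{s_0}$, are zero at both points.

*The earlier penalties.* Let $s_0<s'<s$ and $\alpha=\alpha_{s',s-1}$. Block $y_{s'}$ is $\alpha v_{W_{s'}}$ at $u$ and $(1-a)\alpha v_{W_{s'}}$ at $\bar x$. By Lemma A.2, this block of $g_k$ is a multiple of $v_{W_{s'}}$ with coefficient at least

$$\beta\Big(\frac mn(\alpha-\theta)-a\alpha\Big)\ge\beta\alpha\Big(\frac38-0.35\Big)>0,$$

where we used (2) and $s\ge s_0+2$. ∎

**Lemma A.6.** *We have $\gamma_{k-1}\le\beta/(50n)$.*

*Proof.* In (1), the first step has squared length $R^2+2\tau^2$. In every later step, $\rho$ changes by at most $\tau$, and the set is unchanged if both values of $\rho$ are nonzero. Such a step has squared length at most $3\tau^2$.

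The squared lengths thus sum to at most $R^2+3nS\tau^2\le(1+B/2)R^2\le B\eta^2$. Option I gives $\gamma_{k-1}\le\gamma e^{B/2}$, and Option II gives $\gamma_{k-1}\le\gamma+B$. Both bounds equal $\beta/(50n)$. ∎

**Lemma A.7.** *Equation (1) holds for $k$.*

*Proof.* The proximal problem separates over the simplices. Fix $j\in[N]$, and let $E'$ and $E''$ be the components of $x_{k-1}$ and $X_k(v_{U_k})$ in $\Sigma_j$. Both are vertices. It suffices to show, for every vertex $E\ne E''$, that

$$N\big\langle g_k+\gamma_{k-1}q(E''-E'),\,E-E''\big\rangle\ge0.$$

We bound the contribution of each block using Lemma A.5.

- The $w$-blocks contribute at least $G_k\tau-2\gamma_{k-1}q\tau^2$.
- Block $y_s$ contributes zero if $s\le s_0$. Otherwise it contributes at least $-\gamma_{k-1}q\,n\tau^2/2$, because in this block $g_k=0$, $\sqrt N\|E''-E'\|\le\tau$ and $\sqrt N\|E-E''\|\le n\tau/2$.
- In any other block $y_{s'}$ with $s'\ge1$, we have $E'=E''=0$ and $g_k,E\ge0$. The contribution is nonnegative.
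- In block $y_0$ we have $E''=0$, and $E'=0$ unless $k=1$. Since $\gamma q_1\le\beta$, the vector $g_k-\gamma_{k-1}qE'$ is nonnegative there. So is the contribution.

It therefore suffices that

$$\beta\ge8\gamma_{k-1}\frac qa\Big(2+\frac n2\mathbf 1_{s>s_0}\Big).$$

By Lemma A.4, the right side is at most $\gamma_{k-1}\max\{384\sqrt n,\ 57.6(2+n/2)\}\le50n\gamma_{k-1}$. Lemma A.6 finishes the proof. ∎

### A.3 Putting it together

*Proof of Theorem 2.1.* The induction establishes (1) and (2) for the whole run. For $s\le s_0$, the linear term gives

$$F(u^{(s)})\ge\beta R^2\prod_{l\le s}(1-a_l)\ge\frac{\beta R^2}{4n}=\frac{\beta D^2}{16n}.$$

For $s=s_0+r$ with $r\ge1$, Lemma A.2 and (2) give

$$F(u^{(s)})\ge\frac mn\cdot\frac\beta2\sum_{j=1}^r\Big(\frac34\cdot\frac{0.4\bar\rho j^2}{r^3}\Big)^2\ge\frac{\beta\bar\rho^2}{250r},$$

where we used $\sum_{j\le r}j^4\ge r^5/5$. Finally, $\bar\rho^2\ge\frac{R^2}{289}\min\{16,\frac{nB}{6S}\}$. ∎

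## B Upper bound for Algorithm 1

In this section we prove Theorem 2.2 and Corollary 2.3. We use the potential of [1] and the following facts about its parameters [1, Lemmas B.8 and B.9]:

$$\frac{a_s(2-a_s)}{1-a_s}\le q_s,\qquad\frac{1-a_{s+1}}{a_{s+1}q_{s+1}}\le\frac1{a_sq_s},\qquad\frac{n(1-a_1)}{a_1q_1}=\frac14.\tag{3}$$

### B.1 Single epoch progress

Let $\ell_t=\|x_t-x_{t-1}\|$, and let $\omega_s$ be the diameter of the set $\{x_0,\dots,x_n\}$ of iterates of epoch $s$.

**Lemma B.1.** *For every epoch and every permutation,*

$$\frac{2n}{aq}\Big[F(u^{(s)})-F^*-(1-a)(F(u)-F^*)\Big]\le\sum_{t=1}^n\gamma_{t-1}\big(\|x_{t-1}-x^*\|^2-\|x_t-x^*\|^2-\ell_t^2\big)+n\beta\omega_s^2.$$

*Proof.* Write $u'=u^{(s)}$ and $y=(1-a)u+ax^*$. Define $\phi_t(x)=f_{i_t}(x)-\langle\nabla f_{i_t}(u)-\nabla f(u),x\rangle$. Then $\nabla\phi_t(\bar x_{t-1})=g_t$ and $\nabla\phi_t(u)=\nabla f(u)$. Because the indices form a permutation, $\frac1n\sum_t\phi_t=f$.

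Put $\Delta_t=g_t-\nabla f(u)$. Smoothness and convexity of $\phi_t$ give

$$\begin{aligned}\langle g_t,u'-\bar x_{t-1}\rangle&\ge\phi_t(u')-\phi_t(\bar x_{t-1})-\tfrac\beta2\|u'-\bar x_{t-1}\|^2,\\ \langle g_t,\bar x_{t-1}-u\rangle&\ge\phi_t(\bar x_{t-1})-\phi_t(u)+\tfrac1{2\beta}\|\Delta_t\|^2,\\ \langle g_t,\bar x_{t-1}-x^*\rangle&\ge\phi_t(\bar x_{t-1})-\phi_t(x^*).\end{aligned}$$

Add these with weights $1$, $1-a$, $a$ and average over $t$. Since $\|\bar x_t-u'\|\le a\omega_s$ for $0\le t\le n$, we obtain

$$\frac1n\sum_t\langle g_t,u'-y\rangle\ge f(u')-(1-a)f(u)-af(x^*)+\frac{1-a}{2\beta n}\sum_t\|\Delta_t\|^2-\frac{\beta a^2\omega_s^2}2.$$

Since $\sum_{t=1}^n(\bar x_t-u')=0$, Young's inequality gives

$$\frac1n\sum_t\langle g_t,\bar x_t-u'\rangle=\frac1n\sum_t\langle\Delta_t,\bar x_t-u'\rangle\ge-\frac{1-a}{2\beta n}\sum_t\|\Delta_t\|^2-\frac{\beta a^2\omega_s^2}{2(1-a)}.$$

Add the last two displays. Using $\bar x_t-y=a(x_t-x^*)$, the bound $h(u')\le(1-a)h(u)+\frac an\sum_th(x_t)$ and the first part of (3), we get

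$$F(u')-(1-a)F(u)-aF^*\le\frac an\sum_t\big(\langle g_t,x_t-x^*\rangle+h(x_t)-h(x^*)\big)+\frac{\beta aq\,\omega_s^2}2.$$

By the optimality of $x_t$, the $t$-th summand is at most $\frac{\gamma_{t-1}q}2(\|x_{t-1}-x^*\|^2-\|x_t-x^*\|^2-\ell_t^2)$. ∎

### B.2 Bound for the residual term

Number the iterations across epochs and define

$$\mathcal R=\sum_k\big((\gamma_k-\gamma_{k-1})D^2-\gamma_{k-1}\ell_k^2\big)+n\beta\sum_s\omega_s^2.$$

**Lemma B.2.** *If $\eta=D$, then $\mathcal R\le(V-\beta-\gamma)D^2$, with $V$ as in Theorem 2.2.*

*Proof.* For Option I we have $(\gamma_k-\gamma_{k-1})D^2\le\gamma_{k-1}\ell_k^2/2$. With $\omega_s\le D$, this gives $\mathcal R\le\beta nSD^2$.

By Cauchy–Schwarz, $\omega_s^2\le n\sum_{k:s(k)=s}\ell_k^2$. Hence also

$$\mathcal R\le\sum_k\Big(n^2\beta-\frac{\gamma_{k-1}}2\Big)\ell_k^2\le n^2\beta\sum_{k:\,\gamma_{k-1}<2n^2\beta}\ell_k^2.$$

Since $\ell_k\le D$, we have $\ell_k^2\le4D^2\ln(\gamma_k/\gamma_{k-1})$ and $\gamma_k\le\sqrt2\gamma_{k-1}$. The last sum is therefore at most $4D^2\ln^+(3n^2\beta/\gamma)$.

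For Option II, the first sum in $\mathcal R$ is $\sum_k(1-\gamma_{k-1})\ell_k^2\le\sum_{k:\gamma_{k-1}<1}\ell_k^2\le2D^2$. The second term is again at most $\beta nSD^2$. ∎

### B.3 Putting it together

*Proof of Theorem 2.2.* Sum Lemma B.1 over the epochs. By (3), the monotonicity of $\gamma_k$ and Lemma B.2,

$$\frac{2n}{a_Sq_S}(F(u^{(S)})-F^*)\le\frac12(F(u^{(0)})-F^*)+\gamma D^2+\mathcal R\le VD^2.$$

Lemma A.4 gives $a_Sq_S\le7.2c^2/(S-s_0)^2\le36/(S-s_0)^2$. ∎

*Proof of Corollary 2.3.* The assumption on $\beta/\gamma$ gives $B\ge\Lambda\ge2$ and $\ln(3n^2\beta/\gamma)\le2\Lambda$. The error rate follows from Theorems 2.1 and 2.2.

Let $S^*=\min\{\kappa,\sqrt{n\Lambda\kappa}\}$, which is at least $n$. By Theorem 2.2, $\mathcal O(S^*)$ epochs suffice. Conversely, apply Theorem 2.1 with $S=\max\{s_0+1,\lfloor c'S^*\rfloor\}$ for a small absolute constant $c'>0$. Every checkpoint with $s\le c'S^*$ then has error greater than $\epsilon$. Each epoch uses $\Theta(n)$ gradients. ∎

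## C Lower bounds for Algorithm 2

In this section we prove Theorem 2.4. The averaging step of Algorithm 2 unrolls to

$$\bar x_t-u=\frac a{A_t}\sum_{l=1}^t(x_l-u).\tag{4}$$

### C.1 Parameter bounds and the instance

**Lemma C.1.** *Let $H_s=n\sum_{l<s}a_l$. In every epoch $A_0>0$. In an epoch $s>s_0$, we have $H_s\ge\frac43na^2$ and*

$$\frac1{9na}\le\frac a{A_t}\le\frac3{na}\qquad(0\le t\le n).$$

*Proof.* We have $A_0=\frac54+H_s-na^2$ and $A_n=\frac54+H_{s+1}$. For $s\le s_0$, positivity follows from $na_1^2=\frac14$ and $a_s^2=a_{s-1}$. The latter identity and $\frac12\le a_{s_0}\le2^{-1/2}$ give $\frac12\le\sum_{l\le s_0}a_l\le1.53$.

For $s=s_0+r$ we have $a=(2r+1)/6$, and so

$$\frac{H_s}n-\frac43a^2\ge\frac12+\frac{r^2-1}6-\frac{(2r+1)^2}{27}=\frac{(r-4)^2}{54}\geq 0,\qquad\frac{A_n}n\le1.55+\frac{r^2+2r}6\le9a^2.$$

Thus $na^2/3\le A_t\le9na^2$. ∎

Fix an epoch $s_*>s_0$. In Sections C.1 and C.2, let $a=a_{s_*}$ and $H=H_{s_*}$. Set

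$$R=\frac D{20},\quad L=\frac\beta4,\quad\rho=\frac{\gamma R}H,\quad G=\frac{\gamma R}{na},\quad\nu=\frac1{108n},\quad\theta=\frac R{80a},\quad\delta=\frac1{480}.$$

Take $v_U$ and $P_i$ from Lemmas A.1 and A.2. A point has scalar coordinates $\xi,\zeta,b$ and blocks $y\in\mathbb R^n$, $p\in\mathbb R^{N\times Q}$, so $d=\mathcal O(n)$. The domain is the ball of radius $10R$ around $u^{(0)}=0$. Define

$$f_i=M_L[\Psi^{\rm clock}]+M_L[\Psi_i^{\rm record}]+M_L[\Psi^{\rm move}]+LP_i(p)-\rho'\zeta,$$

where

$$\Psi^{\rm clock}=\rho(5R-\xi)^+,\qquad\Psi_i^{\rm record}=G\Big(\frac{\xi-\xi_0}n-y_i\Big)^+,$$

$$\Psi^{\rm move}=nG\Big(\max_{|U|=m}\Big\{\nu\Big(\sum_{j\in U}y_j-\sigma\Big)-b-\langle v_U,p\rangle\Big\}\Big)^+.$$

The thresholds $\xi_0,\sigma\ge0$ are fixed below, and the slope $\rho'$ satisfies $0\le\rho'\le\gamma R/(4H_{s_*+2})$.

Each $f_i$ is convex and $\beta$-smooth. Its first four terms are nonnegative. They all vanish at the point $x^\circ$ with $\xi=5R$, $y_i=5R/n$ for all $i$, $b=R$, $p=0$ and $\zeta=0$. This point has $\|x^\circ\|^2\le27R^2$. Also $F(0)-F^*\le5\rho R+10\rho'R\le\beta D^2$.

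The $\zeta$-coordinate of every gradient estimate is $-\rho'$, and projection multiplies a point by a number in $(0,1]$. So $\zeta\ge0$ at all iterates, and

$$\text{step }t\text{ of epoch }s\text{ raises the largest }\zeta\text{-coordinate seen by at most }2a_s\rho'/\gamma_{t-1}.\tag{5}$$

In particular, $\zeta\le R/2$ through epoch $s_*+1$.

### C.2 Single epoch analysis and final output

Let $g^\circ=-\rho e_\xi-\rho'e_\zeta$. Define $\xi_0$ as the $\xi$-coordinate of $u^{(s_*-1)}$ when the algorithm is run on the linear function $\langle g^\circ,x\rangle$.

**Lemma C.2.** *We have $\xi_0\le0.6R$. Every component has gradient $g^\circ$ at all points queried before epoch $s_*$, including $u^{(s_*-1)}$. Epoch $s_*$ starts with $\gamma_0=\gamma$ and $\xi(z_0)=R$.*

*Proof.* In the linear run the step parameter stays at $\gamma$ and $x_t=z_t$. If $a(k)$ is the weight used in iteration $k$, then $\xi(x_k)=\frac RH\sum_{j\le k}a(j)$, which ends at $R$.

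By (4), the checkpoint is the average of the $x_k$ with weights $a(k)$ and of $0$ with weight $5/4$. Since $a(k)\le2a$,

$$\xi_0\le\frac R{2H^2}\Big(H^2+\sum_ka(k)^2\Big)\le\frac R2\Big(1+\frac{2a}H\Big)\le0.6R.$$

Within each epoch, $\xi(x_t-u)$ is nonnegative and increasing, and $t/A_t$ is increasing. By (4), the $\xi$-coordinates of the query points are nondecreasing, hence at most $\xi_0$. These points have $y=0$, $b=0$ and $p=0$. By Lemmas A.2 and A.3, every $\nabla f_i$ equals $g^\circ$ there. The actual run therefore coincides with the linear run. ∎

Now consider epoch $s_*$, and let $U=\{i_1,\dots,i_m\}$. We will show that, for $1\le t<n$,

$$g_t=g^\circ+G\Big(\frac{e_\xi}n-e_{y_{i_t}}\Big)+\mathbf 1_{t=m+1}\,\hat g,\qquad\hat g=nG\Big(\nu\sum_{j\in U}e_{y_j}-e_b-v_U\Big),\tag{6}$$

where $v_U$ lies in block $p$. We first describe the points that these vectors generate.

**Lemma C.3.** *Feed the vectors (6) to Algorithm 2 in epoch $s_*$. Let $\mu=R/(18n^2a)$ and $\sigma_t=\sum_jy_j(\bar x_t)$. For $1\le t\le n$:*

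1. *$\xi_0+R/(30na)\le\xi(\bar x_t)\le4R$.*
2. *Every $y_j(\bar x_t)$ is at most $6R/(na)$, and it is zero unless $j\in\{i_1,\dots,i_{t-1}\}$. For $t\le m+1$, these $t-1$ coordinates are at least $\mu$.*
3. *The numbers $\sigma_1,\dots,\sigma_{m+1}$ do not depend on the order, and each exceeds the previous one by at least $\mu$.*
4. *At $\bar x_t$ we have $b=\alpha_t$ and $p=\alpha_tv_U$. Here $\alpha_t=0$ for $t\le m+1$, and $\frac{(t-m-1)R}{18na}\le\alpha_t\le\frac{6R}a$ afterwards.*

*Proof.* We have $\|g_t-g_{t-1}\|^2\le2G^2$, except for two values of $t$ where it is at most $4n^2G^2$. Hence $a^2\sum_{t<n}\|g_t-g_{t-1}\|^2\le9\gamma^2R^2\le\gamma^2\eta^2$, and $\gamma\le\gamma_t\le2\gamma$ for $t<n$.

Without projections, the updates give $x_t=z_0-\sum_{j<t}c_{t,j}g_j$. Here $0\le c_{t,0}\le a/\gamma$, and for $j\ge1$,

$$c_{j+1,j}=\frac{2a}{\gamma_j},\qquad c_{t,j}=\frac{2a}{\gamma_j}-\frac a{\gamma_{j+1}}\quad(t\ge j+2).$$

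So $a/(2\gamma)\le c_{t,j}\le2a/\gamma$ for $j\ge1$. The points $z_t$ with $t<n$ have the same form, with coefficients in $[0,2a/\gamma]$.

At all these points, $R-2R/n\le\xi\le R+2naR/H\le4R$, $|y_j|\le2R/n$, $0\le b\le2R$ and $\|p\|\le2R$. Their norms are below $10R$, so no projection acts. Claims 1, 2 and 4 now follow from (4), Lemma C.1 and $\xi(x_t)-\xi_0\ge0.3R$.

For claim 3, the norms $\|g_t-g_{t-1}\|$ with $t\le m$ do not depend on the order. Hence neither do the numbers $Y_t=\sum_jy_j(x_t)=G\sum_{1\le j<t}c_{t,j}$ for $t\le m+1$. They satisfy $Y_{t+1}-Y_t\ge aG/\gamma_t\ge R/(2n)$.

Let $\bar Y_t$ be the mean of $Y_1,\dots,Y_t$, so that $\sigma_t=\frac{at}{A_t}\bar Y_t$. For $t\le m$,

$$\sigma_{t+1}=\frac{a(t+1)}{A_{t+1}}\bar Y_t+\frac a{A_{t+1}}(Y_{t+1}-\bar Y_t)\ge\sigma_t+\mu.\qquad∎$$

We complete the instance by setting $\sigma=\sigma_m$. This is not circular, since (6) does not involve $\sigma$.

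**Lemma C.4.** *For every order, the estimates in epoch $s_*$ are given by (6). At $u^{(s_*)}$ we have $\Psi^{\rm move}=0$, $b=\alpha$ and $p=\alpha v_U$ for some $\alpha\ge2\theta$.*

*Proof.* By Lemma C.2, $g_t=\nabla f_{i_t}(\bar x_t)$ for $t<n$. We use induction on $t$. Since $\bar x_t$ depends only on earlier estimates, Lemma C.3 describes it. We apply Lemmas A.2 and A.3 to each term.

*Clock.* Since $\xi\le4R$ and $\rho/L\le R$, the gradient is $-\rho e_\xi$.

*Record.* The index $i_t$ is new, so $y_{i_t}=0$. Moreover $(\xi-\xi_0)/n\ge R/(30n^2a)\ge2G/L$. The gradient is $G(e_\xi/n-e_{y_{i_t}})$.

*Move.* For $t\le m$ we have $y\geq0$ and $\sigma_t\le\sigma$, so $\Psi^{\rm move}=0$.

For $t=m+1$, the piece of $\Psi^{\rm move}/(nG)$ indexed by $U$ exceeds both zero and every other piece by at least $\nu\mu$. Each piece has a gradient of norm at most $\sqrt3$, so a shift by $\hat g/L$ changes it by at most $3nG/L$. The assumption $\beta\ge10^5n^3\gamma$ gives $6nG/L\le\nu\mu$. The gradient is therefore $\hat g$.

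For $m+2\le t\le n$, every $U'$ satisfies $\nu\sum_{j\in U'}y_j\le6\nu R/a=R/(18na)\le b$. So again $\Psi^{\rm move}=0$.

*Penalty.* Either $p=0$, or $i_t\notin U$ and $\alpha_t\le6R/a=\theta/\delta$. The gradient is zero.

This proves (6). Finally $u^{(s_*)}=\bar x_n$, and $\alpha_n\ge(n-3)R/(36na)\ge2\theta$. ∎

### C.3 Growth of the step parameter

**Lemma C.5.** *Let $s_*=s_0+1$ and let $n$ exceed an absolute constant. Under random reshuffling, with probability $1-e^{-\Omega(n)}$, epoch $s_0+2$ ends with $\gamma_n\ge c_1\sqrt n\beta$. Here $c_1\in(0,1/3]$ is an absolute constant.*

*Proof.* We work in epoch $s_0+2$, where $a=5/6$. Let $U,\alpha$ be as in Lemma C.4, so $\alpha\ge2\theta=R/20$. We may assume $\gamma_t\le\sqrt n\beta$ throughout the epoch, since otherwise we are done.

*The dynamics in block $p$.* Let $\alpha_t=\langle v_U,p(\bar x_t)\rangle$. Consider any initial stretch of steps $t<n$ during which $|\alpha_t-\alpha|\le\alpha/25$. We claim that all iterates in this stretch have $b\ge0$ and $p\in\mathbb Rv_U$. We also claim that $g_t$ has $b$-part zero and $p$-part $\chi_tv_U$, where

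$$\chi_t=L\Big(\frac mn(\alpha-\theta)+\mathbf 1_{i_t\in U}(\alpha_t-\alpha)\Big).\tag{7}$$

For $t=0$ this holds by Lemma C.4, with the last term omitted. The properties of the iterates are preserved by the updates, since projection is a positive scaling.

By (4) and $at/A_t\le1/(1+a)$, we have $b(\bar x_t)\ge5\alpha/11\ge R/44$. On the ball, $\nu\sum_{j\in U'}y_j\le10\nu\sqrt nR<R/44$ for every $U'$. Since $\alpha_t>0$, it follows that $\Psi^{\rm move}(\bar x_t)=0$. Since $\theta\le\alpha_t\le10R\le\theta/\delta$, Lemma A.2 gives (7), and the claim follows by induction.

Lemma C.1 also bounds the speed of $\alpha_t$:

$$|\alpha_t-\alpha_{t-1}|\le\frac{a+a^2}{A_t}D\le\frac{3000\alpha}n.\tag{8}$$

*The query point leaves the checkpoint.* Suppose $|\alpha_t-\alpha|<\alpha/50$ for all $t\le n/2$. Then (7) gives $\chi_t\ge L\alpha/5$ for these $t$.

The positive part of the $v_U$-coefficient of $x_t$ is then at most that of $z_{t-1}$. For $z_t$, this positive part starts at most at $10R$. Until it reaches zero, it drops in each step by at least $a\chi_t/\gamma_t\ge R/(480\sqrt n)$.

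So only $\mathcal O(\sqrt n)$ of these $x_t$ have a positive coefficient. For large $n$, equation (4) at $t=\lfloor n/2\rfloor$ gives

$$\alpha_t-\alpha\le-\frac1{9na}\cdot\frac{n\alpha}3<-\frac\alpha{50},$$

a contradiction. Hence there is a first $t_1\le n/2$ with $|\alpha_{t_1}-\alpha|\ge\alpha/50$.

*The estimates fluctuate.* Let $J=\lfloor n/(3\cdot10^5)\rfloor$. By (8), for large $n$ we have $\alpha/100\le|\alpha_t-\alpha|\le\alpha/25$ whenever $t_1\le t\le t_1+J$.

Call $t$ a *switch* if $i_t\in U$ and $i_{t-1}\notin U$. By (7), every switch in $(t_1,t_1+J]$ has $\|g_t-g_{t-1}\|\ge L\alpha/100$.

The permutation of this epoch is independent of $U$. Each $t\ge2$ is a switch with probability $\frac{m(n-m)}{n(n-1)}\ge\frac14$, and a transposition changes the number of switches in a window by at most four. Apply the Azuma–Hoeffding inequality to the martingale that reveals the permutation, and take a union bound over windows. With probability $1-e^{-\Omega(n)}$, every window of length $J$ in $\{2,\dots,n\}$ contains at least $J/8$ switches. On this event,

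$$\gamma_n^2\ge\frac{a^2}{\eta^2}\cdot\frac J8\Big(\frac{L\alpha}{100}\Big)^2=\Omega(n\beta^2).\qquad∎$$

### C.4 Putting it together

*Proof of Theorem 2.4.* For (a), take $s_*=S$ and $\rho'=0$, so that $F^*=F(x^\circ)=0$. Lemmas C.4 and A.2, with $a_S\le(S-s_0)/2$, give

$$F(u^{(S)})\ge\frac mn\cdot\frac{L\theta^2}2=\Omega\Big(\frac{\beta D^2}{(S-s_0)^2}\Big).$$

For (b), take $s_*=s_0+1$ and $\rho'=c_1\beta R/(4\sqrt nS^2)$. This slope is admissible, because $H_{s_0+3}\le3n$ and $S^2\ge\sqrt n\beta/\gamma$. So $\zeta\le R/2$ through epoch $s_0+2$.

The weights $a_s$ of the remaining iterations sum to at most $nS^2$. On the event of Lemma C.5, (5) shows that these iterations raise $\zeta$ by at most

$$\frac{2nS^2\rho'}{c_1\sqrt n\beta}=\frac R2.$$

Every convex combination $x$ of the computed points therefore has $\zeta\le R$, and so $F(x)\ge-\rho'R$. The point $x^\circ+8Re_\zeta$ lies in the ball and has value $-8\rho'R$. Hence

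$$F(x)-F^*\ge7\rho'R=\Omega\Big(\frac{\beta D^2}{\sqrt nS^2}\Big).\qquad∎$$
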